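# The value of time order in estimating piecewise smooth curves from stationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual wavelet estimates of a density or regression function are unchanged when the observed series is shuffled. We determine what this costs. The series is bounded and stationary, its design density is bounded away from zero, its bivariate densities are bounded, and its strong mixing coefficients are at most $Mu^{-\theta}$ with $\theta>1$. The curves have $r$ bounded derivatives except at $N$ or fewer points, where $N\ge2$. With $\epsilon_n=n^{-\theta/(\theta+1)}$, the minimax mean integrated squared error is of exact order $n^{-2r/(2r+1)}+\epsilon_n$ among estimates that ignore the time order, and $n^{-2r/(2r+1)}+\epsilon_n^{3/2}$ among all estimates. The second rate is attained by a wavelet estimate that does not depend on $\theta$ and knows only which half of the record each observation comes from. The gap disappears if the curves are smooth or if the bound on the bivariate densities is dropped.

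*Key words and phrases:* Density estimation, minimax rate, nonparametric regression, permutation invariance, piecewise-smoothness, strong mixing, wavelet.

## 1. Introduction

Records from monitoring instruments often contain bursts, that is, stretches of time during which the readings stay close to one level. In a histogram a burst appears as a narrow peak with steep sides. If the marginal density is known to be smooth, such a peak can be discounted. If the density may jump, the peak could be real, and the natural evidence lies in the times at which its observations were made.

For independent data, Hall and Patil (1995) showed that finitely many jumps do not change the first-order mean integrated squared error (MISE) of a thresholded wavelet estimate. Truong and Patil (2001) extended this to density and regression estimation for stationary series. They assumed bounded conditional densities and geometric strong mixing, and noted that the second assumption is more than is needed. Their estimates depend only on the empirical distribution of the data. We call such estimates *order-blind*, and ask whether anything is lost by using them.

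For smooth densities nothing is lost in rate, since linear estimates attain the rate for independent data under summable mixing coefficients; see Viennet (1997), Rio (2000) and Dedecker and Merlevède (2017). Thresholding and model selection under dependence were studied by Tribouley and Viennet (1998), Comte and Merlevède (2002), Lerasle (2009), Gannaz and Wintenberger (2010) and Chesneau (2013). These papers give conditions under which particular estimates attain, or nearly attain, the rates for independent data. Gannaz and Wintenberger also show that their estimate can fail when covariances decay slowly. Medians of means over time blocks, which do use the order, were applied to mixing sequences by Lerasle and Oliveira (2011) and Lovas and Tukora (2026). To our knowledge, neither the minimax rate for curves with jumps under polynomial mixing nor a lower bound specific to order-blind estimates was previously available.

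The purpose of this paper is to supply both. Suppose that the mixing coefficients are at most $Mu^{-\theta}$ with $\theta>1$, and put
$$\rho_n=n^{-2r/(2r+1)},\qquad \epsilon_n=n^{-\theta/(\theta+1)}.$$
For bounded series with a design density bounded away from zero, we obtain the following orders of the minimax MISE, with no logarithmic gaps.

| Model | Order-blind estimates | All estimates |
|---|---|---|
| Smooth curves | $\rho_n$ | $\rho_n$ |
| Up to $N$ jumps ($N\ge2$), bivariate densities unrestricted | $\rho_n+\epsilon_n$ | $\rho_n+\epsilon_n$ |
| Up to $N$ jumps ($N\ge2$), bivariate densities bounded | $\rho_n+\epsilon_n$ | $\rho_n+\epsilon_n^{3/2}$ |

The last row is the setting of Truong and Patil, with polynomial mixing. There, jumps leave the order-blind rate unaffected if and only if $\theta\ge2r$. They leave the unrestricted rate unaffected if and only if $\theta\ge4r/(2r+3)$, so $\theta\ge2$ suffices for every $r$. The whole gain comes from one bit of timing information per observation: each detail coefficient is computed from the half of the record that has *fewer* observations in the support of the wavelet.

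The scale $\epsilon_n$ is familiar from Fuk–Nagaev inequalities (Rio (2000)) and from the empirical process bounds of Deb and Mukherjee (2024). Here it acts much like the contamination level in Liu and Gao (2019).

Section 2 defines the estimates and Section 3 states the results. Section 4 describes the burst process behind the lower bounds. The theorem is proved in Section 5, apart from two maximal bounds that are established in the Appendix.

## 2. Wavelet based estimates

### 2.1 Stationary time series and time order

Let $O_i=(X_i,Y_i)$, $i\in\mathbb Z$, be strictly stationary, with $X_i\in[0,1]$ and $|Y_i|\le1$. Write $f$ for the density of $X_0$, and put $\mu(x)=E(Y_0\mid X_0=x)$ and $g=\mu f$. Both $f$ and $g$ are zero outside $[0,1]$. With $\mathcal F_j=\sigma(O_i:i\le j)$ and $\mathcal F^j=\sigma(O_i:i\ge j)$, the strong mixing coefficients are
$$\alpha(u)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_0,\ B\in\mathcal F^u\},\qquad u\ge1 .$$
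We observe $O_1,\dots,O_n$ and, to keep the notation light, take $n=2m$ even. An estimate is order-blind if it is invariant under permutations of $O_1,\dots,O_n$.

### 2.2 Wavelets

Let $\phi$ and $\psi$ be bounded orthonormal father and mother wavelets that vanish outside $[0,v)$, where $v$ is an integer. Suppose that $\int x^j\psi(x)\,dx=0$ for $0\le j<r$; see Daubechies (1992). Put $\kappa=(r!)^{-1}\int x^r\psi(x)\,dx$.

Fix $c_0>0$. Let $p=c_0n^{1/(2r+1)}$ and $p_k=2^kp$, and let $q$ be the first index with $p_q>n$. The functions
$$\phi_\ell(x)=p^{1/2}\phi(px-\ell),\qquad \psi_{k\ell}(x)=p_k^{1/2}\psi(p_kx-\ell),\quad k\ge0,$$
form an orthonormal basis of $L^2(\mathbb R)$. Denote the coefficients of $g$ by $b_\ell$ and $b_{k\ell}$.

The function $\psi_{k\ell}$ vanishes outside $I_{k\ell}=[\ell/p_k,(\ell+v)/p_k)$. At each level we consider only the $O(p_k)$ indices for which $I_{k\ell}$ meets $[0,1]$. No point lies in more than $v$ of these intervals.

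### 2.3 Density and regression estimates

Put $\hat b_\ell=n^{-1}\sum_{i=1}^nY_i\phi_\ell(X_i)$ and $\hat b_{k\ell}=n^{-1}\sum_{i=1}^nY_i\psi_{k\ell}(X_i)$. Let $H_{k\ell}$ be whichever of $\{1,\dots,m\}$ and $\{m+1,\dots,n\}$ contains fewer times $i$ with $X_i\in I_{k\ell}$, taking the first in case of a tie. Define
$$\tilde b_{k\ell}=m^{-1}\sum_{i\in H_{k\ell}}Y_i\psi_{k\ell}(X_i).$$

Let $M$ and $N$ be the constants of Condition 3.1 below, and put $A=M\int|\psi|$ and $\nu=v(N+2)$. Starting from either $\hat b_{k\ell}$ or $\tilde b_{k\ell}$, let $\bar b_{k\ell}$ be the nearest point of $[-Ap_k^{-1/2},Ap_k^{-1/2}]$. Let $\mathcal S_k$ index the $\nu$ largest values of $|\bar b_{k\ell}|$ at level $k$, with ties broken by position. Form
$$\sum_\ell\hat b_\ell\phi_\ell+\sum_{k=0}^{q-1}\sum_{\ell\in\mathcal S_k}\bar b_{k\ell}\psi_{k\ell}. \tag{2.1}$$
Keeping a prescribed number of coefficients per level is the thresholding rule of Birgé and Massart (2000).

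We write $\hat g$ for (2.1) built from $\hat b_{k\ell}$, and $\tilde g$ for (2.1) built from $\tilde b_{k\ell}$. Replacing every $Y_i$ by 1 gives $\hat f$ and $\tilde f$. Finally,
$$\hat\mu=\hat g/\max(\hat f,M^{-1}),\qquad \tilde\mu=\tilde g/\max(\tilde f,M^{-1}).$$
The estimates with a hat are order-blind. Those with a tilde are invariant under permutations within each half of the record. None depends on the mixing rate.

## 3. Main results

Fix integers $r\ge1$ and $N\ge0$, and constants $M\ge2$ and $\theta>1$.

**Condition 3.1.** We have $f\ge M^{-1}$ on $[0,1]$. After removal of at most $N$ break points from $(0,1)$, the functions $f^{(j)}$ and $g^{(j)}$, $0\le j\le r$, exist and are uniformly continuous on each remaining interval, and are bounded in absolute value by $M$.

**Condition 3.2.** For every $u\ge1$, the pair $(X_0,X_u)$ has a density bounded by $M$.

**Condition 3.3.** For every $u\ge1$, $\alpha(u)\le Mu^{-\theta}$.

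Given Condition 3.1, Condition 3.2 is equivalent, up to the value of the constant, to the bound on conditional densities used by Truong and Patil (2001).

Let $w$ stand for any one of $f$, $g$ and $\mu$. For a class of series, define
$$R_n=\inf_{w_n}\ \sup\ E\int_0^1(w_n-w)^2 ,$$
where the supremum is over the class and the infimum is over all estimates. Let $R_n^{\rm b}$ be the same quantity with the infimum restricted to order-blind estimates.

**Theorem 3.1.** *In* (i)–(iii) *let $N\ge2$.*

(i) *For the class given by Conditions* 3.1–3.3, *$R_n^{\rm b}\asymp\rho_n+\epsilon_n$. This order is attained by $\hat w$.*

(ii) *For the same class, $R_n\asymp\rho_n+\epsilon_n^{3/2}$. This order is attained by $\tilde w$.*

(iii) *For the class given by Conditions* 3.1 *and* 3.3 *alone, $R_n\asymp R_n^{\rm b}\asymp\rho_n+\epsilon_n$. This order is attained by both $\hat w$ and $\tilde w$.*

(iv) *If $N=0$, then $R_n\asymp R_n^{\rm b}\asymp\rho_n$ for both classes.*

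(v) *If a fixed series satisfies Conditions* 3.1–3.3 *with $\theta>\max\{1,4r/(2r+3)\}$, then*
$$E\int_{\mathbb R}(\tilde g-g)^2=n^{-1}p\,EY_0^2+p^{-2r}\kappa^2(1-2^{-2r})^{-1}\int(g^{(r)})^2+o(\rho_n).$$

*Remark 1.* (i) Under Conditions 3.1–3.3 with $N\ge2$, the time order is worth a power of $n$ exactly when $\theta<2r$. For example, if $r=2$ and $\theta=8/7$, the best order-blind rate is $n^{-8/15}$, while $\tilde w$ attains $n^{-4/5}$.

(ii) Part (i) of the theorem limits the estimates of Truong and Patil (2001), whatever their resolution, threshold and truncation parameters. It also covers any choice of these parameters made from the unordered data, such as leave-one-out cross-validation.

(iii) The expansion in part (v) is that of Hall and Patil (1995) and Truong and Patil (2001). In that range of $\theta$, splitting the record costs nothing even in the leading constant.

(iv) The lower bounds are minimax statements. The least favourable laws change with $n$ and involve jumps that are small or close together. We do not claim that these rates are needed at every fixed curve.

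(v) The proofs of parts (ii) and (iii) also cover $N=1$. The lower bound in part (i) uses two break points.

## 4. An example and some concluding remarks

The following burst process underlies the lower bounds. Put
$$D=\lfloor n\epsilon_n\rfloor,\qquad \varrho=D/(8n),$$
so that $\epsilon_n/16\le\varrho\le\epsilon_n/8$ and $\epsilon_n\le D^{-\theta}$.

Let $(\beta_j,\Lambda_j,\zeta_j,U_j)$, $j\in\mathbb Z$, be independent and identically distributed, with independent components:

- $\beta_j$ is Bernoulli with mean $1/(8n)$;
- $\Lambda_j$ takes values in $\{0,\dots,D\}$;
- $\zeta_j$ is a random subinterval of $[0,1]$ of length $h$;
- $U_j$ is uniform on $[0,1]$.

Say that $j$ *covers* $i$ if $\beta_j=1$ and $j\le i<j+\Lambda_j$. If $i$ is not covered, set $O_i=(U_i,0)$. Otherwise let $j$ be the latest time covering $i$. Then $Y_i=1$, and $X_i$ is the image of $U_i$ under the increasing affine map of $[0,1]$ onto $\zeta_j$.

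The series is stationary, and a given time is covered with probability $\pi\le\varrho$. It also satisfies Condition 3.3. Indeed, $\alpha(u)=0$ for $u\ge D$. For smaller $u$, rebuild $(O_i)_{i\ge1}$ after setting $\beta_j=0$ for all $j\le0$. The new sequence is independent of $\mathcal F_0$, and it equals the old one outside an event of probability at most $\varrho$. Hence $\alpha(u)\le\varrho\le u^{-\theta}$ for $u<D$.

The example explains the two exponents. A burst of length $D$ can be present in the record, or absent from it, with probability bounded away from zero.

- If bursts always occur at the *same place*, they put a real peak of mass about $\epsilon_n$ into $f$, which the record may miss altogether. Condition 3.2 forces this peak to have width of order at least $\epsilon_n^{1/2}$. Its squared $L^2$ norm is then of order at most $\epsilon_n^{3/2}$.
- If each burst occurs at a *fresh random place*, Condition 3.2 permits width $\epsilon_n$, and $f$ stays flat. The record then shows a false peak whose squared norm is of order $\epsilon_n$. Only the time order reveals that this peak is false.

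The rule defining $\tilde b_{k\ell}$ exploits an asymmetry. Dependence can produce a large excess of observations in a small interval, but is unlikely to produce a large deficit. Light lower tails for sums of nonnegative variables are well known in the independent case; see Maurer (2003). An excess is also unlikely to occur at the same place in both halves.

We leave open the order-blind rate for $N=1$ under Condition 3.2, the range $\theta\le1$, and adaptation to $r$, $N$ and $M$.

## 5. Proof of Theorem 3.1

We write $\epsilon=\epsilon_n$ and take $n$ large. The symbols $c$ and $C$ denote positive constants depending only on $r,N,M,\theta,c_0$ and the wavelets.

We use the following covariance inequality of Dehling and Philipp (1982). Let $F$ and $F'$ take values in a separable Hilbert space and be measurable with respect to $\mathcal F_j$ and $\mathcal F^{j+u}$. If $\|F\|\le a$ and $\|F'\|\le a'$, then
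$$|E\langle F,F'\rangle-\langle EF,EF'\rangle|\le C\,aa'\,\alpha(u), \tag{5.1}$$
with an absolute constant. This follows from the scalar case by Grothendieck's inequality. For vectors $(F_\ell)$ and $(F'_\ell)$, changing the signs of coordinates shows that the same bound holds for $\sum_\ell|\operatorname{cov}(F_\ell,F'_\ell)|$.

### 5.1 Upper bounds

On $[0,1]$ we have $|\hat\mu-\mu|\le M(|\hat g-g|+|\hat f-f|)$, and likewise for $\tilde\mu$. Since $f$ is the case $Y_i\equiv1$, it suffices to treat $g$.

Let $\mathcal K_k$ be the set of $\ell$ for which $I_{k\ell}$ contains $0$, $1$ or a break point. It has at most $\nu$ elements. We always have $|b_{k\ell}|\le Ap_k^{-1/2}$, and Taylor's formula gives $|b_{k\ell}|\le Cp_k^{-r-1/2}$ for $\ell\notin\mathcal K_k$. Put
$$B_k=\sum_{\ell\notin\mathcal K_k}b_{k\ell}^2\le Cp_k^{-2r},\qquad e_k=\max_\ell|\bar b_{k\ell}-b_{k\ell}| .$$
Passing to $\bar b_{k\ell}$ cannot increase an error, and $e_k\le2Ap_k^{-1/2}$.

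If $\ell\in\mathcal K_k\setminus\mathcal S_k$, then there is some $\ell'\in\mathcal S_k\setminus\mathcal K_k$, and so
$$|b_{k\ell}|\le|b_{k\ell'}|+2e_k\le Cp_k^{-r-1/2}+2e_k .$$
Hence the squared error of (2.1) at a level $k<q$ differs from $B_k$ by at most $C(e_k^2+p_k^{-2r-1})$. At a level $k\ge q$ it differs from $B_k$ by at most $C/p_k$. By orthogonality, the MISE of (2.1) over $\mathbb R$ equals
$$\sum_\ell\operatorname{var}(\hat b_\ell)+\sum_{k\ge0}B_k+O\Big(n^{-1}+\sum_{k<q}Ee_k^2\Big). \tag{5.2}$$

The vector $(Y_i\phi_\ell(X_i))_\ell$ has squared norm at most $Cp$. By (5.1), the first term of (5.2) is therefore $O(p/n)=O(\rho_n)$. The second term is also $O(\rho_n)$. The Appendix proves the following two bounds. For both estimates, under Conditions 3.1 and 3.3,
$$\sum_{k<q}Ee_k^2\le C\epsilon. \tag{5.3}$$
For $\tilde g$, under Conditions 3.1–3.3 with $1<\theta<2$,
$$\sum_{k<q}Ee_k^2\le C\epsilon^{3/2}. \tag{5.4}$$
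If $\theta\ge2$, apply (5.4) with an exponent strictly between $\max\{1,4r/(2r+3)\}$ and 2. The sum is then $o(\rho_n)$. This gives the upper bounds in (i)–(iii).

For (iv), use the empirical projection onto piecewise polynomials of degree less than $r$ on $\lceil p\rceil$ equal cells of $[0,1]$. This estimate is order-blind. Its integrated squared bias is $O(p^{-2r})$, and its integrated variance is $O(p/n)$ by (5.1).

For (v), the remainder in (5.2) is $o(\rho_n)$. By (5.1) and Condition 3.2,
$$\sum_{i\ge1}\sum_\ell|\operatorname{cov}\{Y_0\phi_\ell(X_0),Y_i\phi_\ell(X_i)\}|\le C\sum_{i\ge1}\min(1,p\,i^{-\theta})=o(p).$$
The function $\sum_\ell\phi(x-\ell)^2$ is bounded and periodic with mean one. The Riemann–Lebesgue lemma then gives $\sum_\ell\operatorname{var}\{Y_0\phi_\ell(X_0)\}=p\,EY_0^2+o(p)$. Finally,
$$b_{k\ell}=p_k^{-r-1/2}\{\kappa g^{(r)}(\ell/p_k)+o(1)\}$$
uniformly in $k$ and $\ell\notin\mathcal K_k$. Summing the squares gives the stated bias term.

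### 5.2 Lower bounds for all estimates

The bound $R_n\ge c\rho_n$ holds already for independent data and smooth curves; see Stone (1982) and Tsybakov (2009, Chapter 2). One uses densities near the uniform for $f$, and a uniform design with responses $\pm1$ for $g$ and $\mu$.

Let $P_0$ be the law of the independent sequence $(U_i,0)$. Let $P_1$ be the law of the burst process with $\Lambda_j\equiv D$ and $\zeta_j\equiv[0,h]$, where $\epsilon\le h\le1/2$. Then $\varrho/2\le\pi\le\varrho$, and the curves under $P_1$ are
$$f_1=1-\pi+(\pi/h)1_{[0,h]},\qquad g_1=(\pi/h)1_{[0,h]}.$$
Thus $7/8\le f_1\le9/8$ and Condition 3.1 holds. For each of the three targets, $|w_1-w_0|\ge\pi/(2h)$ on $[0,h]$.

The two samples coincide unless $\beta_j=1$ for some $1-D\le j\le n$. Their total variation distance is therefore at most $1/4$. For any estimate $w_n$,
$$\int(w_n-w_0)^2+\int(w_n-w_1)^2\ge\frac12\int(w_1-w_0)^2 ,$$
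so one of its two risks is at least $c\epsilon^2/h$.

Taking $h=\epsilon$ gives the lower bound in (iii). Now take $h=\epsilon^{1/2}$. Given the $\beta_j$, the density of $(X_0,X_u)$ is 1 if neither time is covered and at most $h^{-2}$ otherwise. The unconditional density is at most $1+2\pi/h^2\le5/4$. Condition 3.2 holds, and the lower bound in (ii) follows.

### 5.3 Lower bound for order-blind estimates

Divide $[0,1]$ into $J=\lfloor1/\epsilon\rfloor$ equal cells. Let $Q$ be the law of the burst process in which $\zeta_j$ is a uniformly chosen cell, and $\Lambda_j$ is binomial $(n,\varrho)$ conditioned not to exceed $D$. By Markov's inequality, the conditioning event has probability at least $7/8$.

Under $Q$ we have $f\equiv1$ and $g=\mu\equiv\pi$. To check Condition 3.2, condition on all the $\beta_j$ and $\Lambda_j$. If times $0$ and $u$ are governed by the same burst, the density of $(X_0,X_u)$ is at most $J$. Otherwise it equals 1. The unconditional density is thus at most $1+\pi J\le9/8$, and $Q$ satisfies Conditions 3.1–3.3.

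For $a=1,\dots,J$, let $Q_a$ make the observations independent with the following law. With probability $\varrho$, $Y_i=1$ and $X_i$ is uniform on cell $a$. Otherwise $Y_i=0$ and $X_i$ is uniform on $[0,1]$. The density of $X_i$ lies in $[7/8,9/8]$ and has at most two break points, so $Q_a$ also satisfies Conditions 3.1–3.3. Since $\varrho J\ge1/32$ and $\pi\to0$, the targets $w_a$ and $w_Q$ differ by at least $1/40$ on cell $a$. Hence
$$\int(w_a-w_Q)^2\ge c\epsilon. \tag{5.5}$$

Under $Q$, consider the event that exactly one of $\beta_{1-D},\dots,\beta_n$ equals 1 and that its index lies in $[1,n-D]$. This event has probability at least $1/32$. On it, the sample contains one complete burst and nothing else unusual. Given also that the burst is in cell $a$, the *unordered* sample has the same law as under $Q_a$ conditioned on $\sum_iY_i\le D$.

Write $\bar E_a$ for expectation under this last conditional law. For an order-blind estimate $w_n$,
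$$E_Q\int(w_n-w_Q)^2\ge\frac1{32J}\sum_a\bar E_a\int(w_n-w_Q)^2,$$
$$E_{Q_a}\int(w_n-w_a)^2\ge\frac78\,\bar E_a\int(w_n-w_a)^2 .$$
Average the second inequality over $a$ and add it to the first. By (5.5), the largest of the risks is at least $c\epsilon$. This gives the lower bound in (i) and completes the proof. ∎

## Appendix

Fix a level $k<q$, and write $P=p_k\in[1,n]$ and $\chi_\ell(x)=1(x\in I_{k\ell})$. The norms $\|\cdot\|_s$ are sequence norms in the index $\ell$. Put $d=n\epsilon$, so that $d^{-\theta}=\epsilon$ and $nd^{-\theta}=d$.

### A.1 Covariances of local families

Call a family $(\xi_\ell)$ *local* if $0\le\xi_\ell(x,y)\le C\chi_\ell(x)$. For a stretch of at most $n$ consecutive times, let
$$S_\ell(\xi)=\sum_i\{\xi_\ell(O_i)-E\xi_\ell(O_0)\}.$$
Let $c_\ell(i)=\operatorname{cov}\{\xi_\ell(O_0),\xi_\ell(O_i)\}$. Fix $s>\max(\theta,2)$, depending only on $\theta$, and put
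$$\Gamma(D)=\sum_{0\le i<D}\|c(i)\|_s .$$

By (5.1), $\|c(i)\|_1\le C(1+i)^{-\theta}$. Also $\|c(i)\|_\infty\le C/P$, and under Condition 3.2, $\|c(i)\|_\infty\le C/P^2$ for $i\ge1$. Use $\|c\|_s\le\|c\|_\infty^{1-1/s}\|c\|_1^{1/s}$ for $i\le P^{1/\theta}$, and $\|c\|_s\le\|c\|_1$ for larger $i$. This gives
$$\Gamma(\infty)\le CP^{1/\theta-1}. \tag{A.1}$$
Under Condition 3.2, the same argument with the split at $P^{2/\theta}$, and then with no split, gives
$$\Gamma(\infty)\le C(P^{1/s-1}+P^{2/\theta-2}),\qquad \Gamma(D)\le C\{P^{1/s-1}+DP^{-2}(P^2D^{-\theta})^{1/s}\}. \tag{A.2}$$

### A.2 A maximal inequality

We use Lindeberg's replacement method, in the spirit of Rio (1995). Let $V_1,\dots,V_J$ be bounded nonnegative variables, with partial sums $W_j$ and $W_j=0$ for $j\le0$. Let $V_1^*,\dots,V_J^*$ be mutually independent, independent of the $V_j$, with the same marginal laws and with sum $W_J^*$. For a function $\Phi$ with Lipschitz derivative, put
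$$\Psi_j(z)=E\Phi'(z+V_{j+1}^*+\dots+V_J^*).$$
Replace the variables one at a time and use $\Phi(z+V)-\Phi(z)=\int_0^\infty1(V>x)\Phi'(z+x)\,dx$. This yields
$$E\Phi(W_J)-E\Phi(W_J^*)=\sum_{j=1}^J\int_0^\infty\operatorname{cov}\{1(V_j>x),\Psi_j(W_{j-1}+x)\}\,dx. \tag{A.3}$$

Cut the stretch into consecutive blocks of length $D$, the last possibly shorter. Let $U_{j\ell}$ be the sum of $\xi_\ell(O_i)$ over block $j$. For $B>0$, put $V_{j\ell}=\min(U_{j\ell},B)$ and $S^B_\ell=\sum_j(V_{j\ell}-EV_{j\ell})$.

**Lemma A.1.** *For every local family, every integer $D\ge1$ and every $B>0$,*
$$E\max_\ell(S_\ell^B)^2\le C\{B^2+n\Gamma(D)+nBD^{-\theta}\}.$$

*Proof.* Treat the odd and even blocks separately. Relabel those of one parity as $1,\dots,J$, so that $J-1\le n/D$ and blocks $i<j$ are at least $(j-i)D$ apart. Put
$$\tau^2=B^2+n\Gamma(D),\qquad K=\max(s,2e^2),\qquad \Phi_\ell(z)=(|z-EW_{J\ell}|-K\tau)_+^2 .$$

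Apply (A.3) for each $\ell$. The function $\Psi_{j\ell}$ has Lipschitz constant 2. So $\Psi_{j\ell}(W_{j-1,\ell}+x)$ is a nonrandom term plus the sum over $i<j$ of
$$\Delta_{i\ell}(x)=\Psi_{j\ell}(W_{i\ell}+x)-\Psi_{j\ell}(W_{i-1,\ell}+x),\qquad|\Delta_{i\ell}(x)|\le2V_{i\ell}.$$
Regard these as elements of the $L^2$ space of functions of $\ell$ and $x\in[0,B]$. The squared norm of $1(V_{j\ell}>x)$ is $\sum_\ell V_{j\ell}\le CD$. That of $\Delta_i$ is at most $4B\sum_\ell V_{i\ell}^2\le CB^2D$. Therefore, by (5.1),
$$\Big|\sum_\ell\{E\Phi_\ell(W_{J\ell})-E\Phi_\ell(W^*_{J\ell})\}\Big|\le CBD\sum_{i<j}\{(j-i)D\}^{-\theta}\le CnBD^{-\theta}.$$

Let $\sigma_\ell^2=\operatorname{var}(W^*_{J\ell})$. Since $\operatorname{var}(V_{j\ell})\le\operatorname{var}(U_{j\ell})$, we have $\|\sigma^2\|_s\le2n\Gamma(D)\le2\tau^2$. The centred summands of $W^*_{J\ell}$ are bounded by $\tau$. For $x\ge K$, the inequality of Bennett (1962) gives
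$$P(|W_{J\ell}^*-EW_{J\ell}|\ge x\tau)\le2\Big(\frac{e\sigma_\ell^2}{x\tau^2}\Big)^x\le2\Big(\frac{\sigma_\ell^2}{2\tau^2}\Big)^se^{-x}.$$
Summing over $\ell$ and integrating gives $\sum_\ell E\Phi_\ell(W^*_{J\ell})\le C\tau^2$. The lemma follows, because
$$\max_\ell(W_{J\ell}-EW_{J\ell})^2\le2K^2\tau^2+2\sum_\ell\Phi_\ell(W_{J\ell}). \qquad∎$$

### A.3 Proof of (5.3)

In Lemma A.1 take $D=\lceil d\rceil$, and take $B$ to be a large enough multiple of $D$ that $V_{j\ell}=U_{j\ell}$. Then
$$E\max_\ell S_\ell(\xi)^2\le C\{d^2+n\Gamma(\infty)\}.$$

Put $\xi^0_\ell(x,y)=y\psi(Px-\ell)$ and $C_1=\sup|\psi|$. The families $\xi^\pm_\ell=C_1\chi_\ell\pm\xi^0_\ell$ are local, and $\xi^0=(\xi^+-\xi^-)/2$. The error of an empirical coefficient, computed from the whole record or from either half, is $P^{1/2}S_\ell(\xi^0)$ divided by the length of the stretch. Hence, for both estimates,
$$Ee_k^2\le C\{P\epsilon^2+P\,\Gamma(\infty)/n\}, \tag{A.4}$$
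where $\Gamma$ is the larger of its values for $\xi^+$ and $\xi^-$.

By (A.1), this is at most $C\epsilon\{P\epsilon+(P\epsilon)^{1/\theta}\}$. Use that bound when $P\le1/\epsilon$, and $e_k^2\le C/P$ otherwise. Both series are geometric, and (5.3) follows.

### A.4 Proof of (5.4)

Now $1<\theta<2$ and Condition 3.2 holds. Put
$$\eta=\min(\theta-1,2-\theta)/16\le1/32,\qquad\gamma=\eta/4,\qquad s=1/\eta,\qquad\omega=P\epsilon^{1/2}.$$
If $\omega<1$, then (A.2) and (A.4) give $Ee_k^2\le C\epsilon^{3/2}(\omega+\omega^{2/\theta-1})$. These levels contribute $O(\epsilon^{3/2})$ in total.

Suppose from now on that $\omega\ge1$, and set $t=d\,\omega^{-1/2-\gamma}$. Direct calculation gives
$$n/P^2=d/\omega^2,\qquad P^2d^{-\theta}=\omega^2,\qquad Pt^2/n^2=\epsilon^{3/2}\omega^{-2\gamma}. \tag{A.5}$$
Since $n\epsilon^{3/2}=n^{(2-\theta)/(2\theta+2)}\ge n^{2\eta}$ and $\omega\le P\le n$, we also have
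$$t^2\ge n^\eta\,(n/P)\ge n^\eta. \tag{A.6}$$
We shall prove that $Ee_k^2\le CPt^2/n^2$. By (A.5), summing this over the levels gives (5.4).

**Step 1: deficits.** We claim that every local family satisfies
$$E\max_\ell\{S_\ell(\xi)\}_-^2\le Ct^2, \tag{A.7}$$
where $z_-=\max(-z,0)$. Take $D=\lceil d\omega^{3/4}\rceil$ and $B=t$. By (A.5), $nD/P^2\le2t^2\omega^{-1/4+2\gamma}$.

We have $S_\ell\ge S_\ell^B-\sum_jE(U_{j\ell}-t)_+$. Condition 3.2 and (A.6) give
$$\sum_jE(U_{j\ell}-t)_+\le t^{-1}\sum_jEU_{j\ell}^2\le Ct^{-1}(n/P+nD/P^2)\le Ct .$$
Moreover,
$$nBD^{-\theta}\le td\,\omega^{-3/4}\le t^2,$$
and by (A.2), (A.5) and (A.6),
$$n\Gamma(D)\le Ct^2\big(n^{1/s-\eta}+\omega^{2/s-1/4+2\gamma}\big)\le Ct^2.$$
Lemma A.1 now yields (A.7).

**Step 2: excesses.** We claim that
$$\sum_\ell\big[E\{S_\ell(\chi)-2t\}_+\big]^2\le Ct^2. \tag{A.8}$$
Define
$$G(z)=\int_{-\infty}^z\min\{1,(x-t)_+/t\}\,dx .$$
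Then $(z-2t)_+\le G(z)\le(z-t)_+$. The derivative $G'$ is nondecreasing, takes values in $[0,1]$ and has Lipschitz constant $1/t$.

Apply (A.3) to the individual indicators $V_j=\chi_\ell(X_j)$, with $\Phi(z)=G(z-EW_J)$. Only $x\in[0,1)$ contributes, and there $1(V_j>x)=\chi_\ell(X_j)$. For fixed $j$ and $x$, the variable $\Psi_j(W_{j-1}+x)$ is a nonrandom term plus the sum over $L=1,2,4,\dots$ of
$$\Delta_\ell=\Psi_j(W_{j-L}+x)-\Psi_j(W_{j-2L}+x).$$
This increment is $\mathcal F_{j-L}$-measurable, and $0\le\Delta_\ell\le\min(1,N_\ell/t)$. Here $N_\ell=W_{j-L}-W_{j-2L}$ counts visits to $I_{k\ell}$ over at most $L$ times, so that $\sum_\ell N_\ell\le vL$.

Put $a_\ell=\operatorname{cov}\{\chi_\ell(X_j),\Delta_\ell\}$. We have three bounds:
$$\|a\|_\infty\le\frac{CL}{tP^2},\qquad\|a\|_1\le CL^{-\theta}\min\Big\{\frac Lt,\Big(\frac Lt\Big)^{1/2}\Big\},\qquad\|a\|_2\le CL^{-\theta}.$$
The first follows from Condition 3.2 and the second from (5.1). For the third, apply (5.1) to $(\chi_\ell(X_j))$ and $(z_\ell\Delta_\ell)$, where $(z_\ell)$ is an arbitrary unit vector.

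Write $L=dz$. Using $\|a\|_2^2\le\|a\|_\infty\|a\|_1$ and (A.5), we obtain
$$n\|a\|_2\le Cd\,\min\big\{\omega^{-1/2+\gamma}z^{1-\theta/2},\ \ \omega^{-5/8+\gamma}z^{3/4-\theta/2},\ \ z^{-\theta}\big\}.$$
Sum this over the dyadic values of $L$, in three ranges.

- For $z\le\omega^{-1/8}$, the first bound sums geometrically to at most $Cd\,\omega^{-1/2+\gamma-\eta}$.
- For $z\ge\omega^{1/2}$, the third bound sums geometrically to at most $Cd\,\omega^{-\theta/2}$.
- In between there are $O(1+\log\omega)$ terms. Checking the two endpoints shows that $z^{3/4-\theta/2}\le\omega^{1/8-\eta}$. By the second bound, each term is at most $Cd\,\omega^{-1/2+\gamma-\eta}$.

Since $\eta=4\gamma$, the total is at most $Cd\,\omega^{-1/2-\gamma}=Ct$. By (A.3) and Minkowski's inequality, the vector $(EG\{S_\ell(\chi)\})_\ell$ is within $Ct$, in $\|\cdot\|_2$, of its counterpart for independent observations.

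For independent observations, Bernstein's inequality and (A.6) bound each coordinate by
$$n\exp\{-ct^2/(n/P+t)\}\le n\exp(-cn^{\eta/2}).$$
There are $O(n)$ coordinates, so (A.8) follows.

**Step 3: the two halves.** Let the superscripts $(1)$ and $(2)$ refer to the halves of the record, and put
$$Z^{(j)}_\ell=\min\big[\{S^{(j)}_\ell(\chi)-2t\}_+,\ n/P\big].$$
We claim that
$$E\sum_\ell Z^{(1)}_\ell Z^{(2)}_\ell\le Ct^2. \tag{A.9}$$
By (A.8), $\sum_\ell EZ^{(1)}_\ell\,EZ^{(2)}_\ell\le Ct^2$. It remains to bound the covariances.

We can write $Z^{(j)}_\ell=G_\ell(\text{number of visits to }I_{k\ell}\text{ in half }j)$. Here $G_\ell$ is nondecreasing, has Lipschitz constant 1, takes values in $[0,n/P]$ and vanishes at 0. Let $N^{(1)}_\ell(L)$ count the visits at times $1\le i\le m+1-L$, and let $N^{(2)}_\ell(L)$ count those at times $m+L\le i\le n$. Then $Z_\ell^{(j)}$ is the sum, over $O(\log n)$ dyadic values of $L$, of
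$$\Delta^{(j)}_\ell(L)=G_\ell\{N^{(j)}_\ell(L)\}-G_\ell\{N^{(j)}_\ell(2L)\}.$$
These increments satisfy
$$\|\Delta^{(j)}(L)\|_2^2\le vL\min(L,n/P)\le vL^\theta(n/P)^{2-\theta}.$$

The vectors $\Delta^{(1)}(L)$ and $\Delta^{(2)}(L')$ are separated in time by $L+L'-1\ge(LL')^{1/2}$. By (5.1), each such pair contributes at most $C(n/P)^{2-\theta}\le Cn/P$ to $\sum_\ell\operatorname{cov}(Z^{(1)}_\ell,Z^{(2)}_\ell)$. The total is $O\{(n/P)\log^2n\}$, which is $O(t^2)$ by (A.6). This proves (A.9).

**Step 4: the emptier half.** Let $T$ be the maximum of $\{S^{(j)}_\ell(\xi^\pm)\}_-$ over $\ell$, both halves and both signs. By (A.7), $ET^2\le Ct^2$. Since $\pm\xi^0=C_1\chi-\xi^\mp$, in each half
$$|S^{(j)}_\ell(\xi^0)|\le C_1S^{(j)}_\ell(\chi)+T .$$

The half used for $\tilde b_{k\ell}$ is the one that minimizes $S^{(j)}_\ell(\chi)$. In addition, $mP^{-1/2}|\bar b_{k\ell}-b_{k\ell}|\le An/P$. Therefore
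$$mP^{-1/2}|\bar b_{k\ell}-b_{k\ell}|\le T+2C_1t+C\min(Z^{(1)}_\ell,Z^{(2)}_\ell).$$
Finally,
$$\max_\ell\min(Z_\ell^{(1)},Z_\ell^{(2)})^2\le\sum_\ell Z^{(1)}_\ell Z^{(2)}_\ell .$$
By (A.9), $Ee_k^2\le CPt^2/n^2$, which completes the proof of (5.4). ∎
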